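# Strong Duality in the Symmetric Mountain Pass Theorem for Elliptic Functionals, and a Nonlinear Courant–Fischer Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the two dual sequences of minimax values of Ambrosetti and Rabinowitz coincide for even functionals on a separable reflexive space of infinite dimension. The functional is assumed to be Lipschitz on bounded sets, to have a local minimum at the origin, and to satisfy a Palais–Smale condition and an ellipticity condition of type $(S)_+$. A smooth example shows that equality can fail without ellipticity. We also prove a Courant–Fischer max–min formula for coercive convex Rayleigh quotients with weakly continuous denominator. The results apply to subcritical superlinear hemivariational inequalities and to the Lusternik–Schnirelmann eigenvalues of the $p$-Laplacian.

**Mathematics Subject Classifications.** 58E05, 49J35, 49J52, 35P30, 57N20.

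**Key words.** duality, minimax principle, Krasnoselskii genus, Hilbert manifolds, hemivariational inequalities, $p$-Laplacian.

## 1. Introduction

This paper is concerned with the question of whether the inf–max values of an even functional are equal to their sup–inf duals.

Throughout, $X$ is a real, separable, reflexive Banach space of infinite dimension, with closed unit ball $B$. We fix an integer $m\ge1$ and a topological decomposition $X=V\oplus W$ with $\dim V=m-1$, and we put
$$S_m=\partial B\cap W .$$
The genus $\gamma(A)$ of a closed symmetric set $A\not\ni0$ is the least $n$ for which there is an odd continuous map $A\to\mathbb R^n\setminus\{0\}$. In particular $\gamma(\emptyset)=0$.

Let $f\colon X\to\mathbb R$ satisfy

(H) $f$ is even and Lipschitz on bounded sets, $f(0)=0$, and $f\ge0$ near $0$.

Following Ambrosetti and Rabinowitz [1], consider the numbers
$$b_m:=\sup_{h\in\Gamma^*}\ \inf_{u\in S_m}f(h(u)),\tag{1}$$
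$$c_m:=\inf_{K\in\Gamma_m}\ \max_{u\in K}f(u),\tag{2}$$
where $\inf\emptyset=+\infty$ and
$$\Gamma^*=\{h\colon h\text{ is an odd homeomorphism of }X,\ f\ge0\text{ on }h(B)\},$$
$$\Gamma_m=\{K\subset X\text{ compact, symmetric}\colon\ \gamma(K\cap h(\partial B))\ge m,\ \forall h\in\Gamma^*\}.$$
The letters $b$ and $c$ are used here as in [17]. In [1] they are interchanged.

If $K\in\Gamma_m$ and $h\in\Gamma^*$, then $h^{-1}(K)\cap\partial B$ has genus at least $m$, so the projection onto $V$ vanishes somewhere on it. Hence $K$ meets $h(S_m)$, and
$$0\le b_m\le c_m.\tag{3}$$

THEOREM 1 (Ambrosetti and Rabinowitz [1]). *Let $f\in C^1(X)$ be even, vanish at $0$ and satisfy the Palais–Smale condition. Assume that for some $r>0$ one has $f>0$ on $rB\setminus\{0\}$ and $\inf_{r\partial B}f>0$. Assume also that $\{f\ge0\}$ has bounded intersection with each finite dimensional subspace. Then $0<b_m\le c_m<+\infty$, and both numbers are critical values of $f$.*

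The same kind of duality is the subject of Motreanu and Motreanu [17]. For a linking pair $Q,S$ they consider three numbers $a\le b\le c$. Here $a=\inf_Sf$, $b$ is a sup–inf over homeomorphisms of $X$, and $c$ is the usual inf–sup. Building on Barletta and Marano [4] and Marano and Motreanu [16], they find critical points of nonsmooth functionals on $S$ when $a=b$, and they treat boundary value problems in the limit case $a=c$. The equality $b=c$ means that a change of variables brings the problem arbitrarily close to the limit case. We ask whether this holds for (1) and (2).

Other forms of duality are known. If the sup–inf is taken over all closed sets that meet every member of a minimax class, equality is immediate. Such dual families are studied in Ghoussoub [14]. Homological minmax and maxmin values in finite dimensions are compared through Alexander duality (see Wei [20]). Bellazzini and Visciglia [5] give a max–min formula for the mountain pass level of a special class of functionals. Formula (1) demands much more, because the dual set must be the image of one fixed linear sphere under a homeomorphism of the whole space. Equality is clear for $m=1$ when the Nehari manifold is a radial image of $\partial B$. To our knowledge, neither a general equality theorem nor a counterexample has been available.

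We use the generalized directional derivative $f^0(u;v)$ and the generalized gradient $\partial f(u)$ of Clarke [9]. As in Chang [8], we set $m_f(u)=\min\{\|\xi\|\colon\xi\in\partial f(u)\}$ and call $u$ critical if $m_f(u)=0$. The function $f^0$ is upper semicontinuous and sublinear in $v$, and $m_f$ is lower semicontinuous. We write $N_\delta(A)=\{u\colon d(u,A)\le\delta\}$ and $\dot X=X\setminus\{0\}$.

DEFINITION 1. The functional $f$ satisfies $(\mathrm{PS})_+$ if every sequence with $0\le f(u_n)\le\text{const}$ and $m_f(u_n)\to0$ has a convergent subsequence.

DEFINITION 2. The functional $f$ is *elliptic* if

(E) for all $r,\delta>0$ there is $\kappa>0$ such that
$$\limsup_{n\to\infty}f^0(u_n;u-u_n)\le-\kappa$$
whenever $u_n\rightharpoonup u$, $\|u\|\le r$ and $\|u_n-u\|\ge\delta$ for all $n$.

This is a uniform version of the $(S)_+$ property. It holds for the Dirichlet and $p$-Dirichlet integrals. It is preserved on adding a continuous convex function, or a term satisfying hypothesis $(\mathrm j_4)$ of [17].

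Our main result, Theorem 3, states that (H), $(\mathrm{PS})_+$ and (E) imply
$$b_m=c_m\quad\text{for every }m\ge1 .$$
Example 1 gives a smooth functional on a Hilbert space which satisfies (H) and all the assumptions of Theorem 1, but has $b_1<c_1$. Theorem 4 is the corresponding equality for nonlinear Rayleigh quotients. Convex terms taking the value $+\infty$ are allowed in Theorem 4, but not in Theorem 3. We do not claim that the suprema are attained, or that the homeomorphisms are smooth.

Section 2 shows how to replace continuous maps by homeomorphisms while keeping control of the energy. Section 3 contains the duality theorem and the counterexample. Section 4 treats Rayleigh quotients, and Section 5 gives the applications.

## 2. A Change of Variables Principle

An *$\ell^2$-manifold* is a separable metrizable space that is locally homeomorphic to $\ell^2$. The space $X$ and the sphere $\partial B$ are $\ell^2$-manifolds. So are open subsets of $\ell^2$-manifolds, and products of $\ell^2$-manifolds with arbitrary intervals. A weak homotopy equivalence between $\ell^2$-manifolds is a homotopy equivalence.

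A closed subset $Z$ of an $\ell^2$-manifold $M$ is a *Z-set* if the inclusion $U\setminus Z\subset U$ is a homotopy equivalence for every open $U\subset M$. This is a local property, and $M\times\{0\}$ is a Z-set in $M\times[0,\infty[$. A *Z-embedding* is a homeomorphism onto a Z-set. A map is *approximable* by maps of a given class if, for every open cover $\mathcal U$ of the target, the class contains a map $\mathcal U$-close to it.

The facts above and the following classical theorems can be found in Bessaga and Pełczyński [6] and Sakai [18].

LEMMA 1. *Let $M$ and $M'$ be $\ell^2$-manifolds.*

(i) (Schori [19], Anderson [2]) *The projection $M\times\mathbb R\to M$ and the inclusion $M\times\,]0,\infty[\ \to M\times[0,\infty[$ are approximable by homeomorphisms.*

(ii) *Every continuous map $M\to M'$ is approximable by Z-embeddings homotopic to it.*

(iii) (Henderson and Schori [15], Anderson and McCharen [3]) *Let $\varphi\colon M\to M'$ be a homotopy equivalence and let $Z\subset M$ be a Z-set, possibly empty. Every Z-embedding $Z\to M'$ homotopic to $\varphi|_Z$ extends to a homeomorphism of $M$ onto $M'$ homotopic to $\varphi$.*

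Ellipticity will be used through the following topological property.

DEFINITION 3. A continuous function $f\colon M\to\mathbb R$ is *ascending* if, for all $s<t$, the inclusion $\{s<f<t\}\subset\{f<t\}$ is a weak homotopy equivalence. Equivalently, for $n\ge0$, every map $(D^n,\partial D^n)\to(\{f<t\},\{s<f<t\})$ can be deformed within $\{f<t\}$, relative to $\partial D^n$, into $\{s<f<t\}$.

LEMMA 2. *Let $f\colon M\to\mathbb R$ be continuous. Suppose that for every compact $K\subset M$, every $\varepsilon>0$ and every $T\in\mathbb R$ there is a continuous map $\sigma\colon K\times[0,1]\to M$ such that*
$$\sigma(x,0)=x,\qquad f(\sigma(x,1))>T,\qquad f(\sigma(x,\tau'))\ge f(\sigma(x,\tau))-\varepsilon\ \text{ for }\tau\le\tau'.$$
*Then $f$ is ascending.*

*Proof.* Let $q\colon(D^n,\partial D^n)\to(\{f<t\},\{s<f<t\})$ and $K=q(D^n)$. Choose $\varepsilon>0$ so small that $T:=s+3\varepsilon<t$ and $f\circ q>T$ on $\partial D^n$. Take the corresponding $\sigma$. The function
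$$\omega(x,\tau)=\varepsilon\tau+\max_{0\le\tau'\le\tau}f(\sigma(x,\tau'))$$
is continuous and strictly increasing in $\tau$, with $\omega(x,0)=f(x)$ and $\omega(x,1)>T$.

Put $\tau(x)=0$ if $f(x)\ge T$. Otherwise let $\tau(x)$ be the solution of $\omega(x,\tau)=T$. Then $\tau(\cdot)$ is continuous. Move each $x\in K$ along $\sigma(x,\cdot)$ up to time $\tau(x)$. Points with $f(x)\ge T$, including those of $q(\partial D^n)$, stay fixed. The others remain in $\{f\le T\}$ and end at a level at least $T-2\varepsilon>s$. □

In the next theorem no condition other than continuity is imposed on $g$. The proof compares $f$ with the height function on its epigraph, a device familiar from nonsmooth critical point theory (Degiovanni and Marzocchi [10]). The construction of equivalences of Hilbert manifolds one layer at a time goes back to Burghelea and Kuiper [7]. For the difference between homeomorphisms and homotopy equivalences in comparing functions in finite dimensions, see Frosini, Landi and Mémoli [12].

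THEOREM 2. *Let $M,M'$ be $\ell^2$-manifolds, let $f\colon M\to\mathbb R$ be ascending, and let $g\colon M'\to\mathbb R$ be continuous. Let $\varphi\colon M\to M'$ be a homotopy equivalence with $g\circ\varphi\le f$. Then for every $\varepsilon>0$ there is a homeomorphism $k\colon M\to M'$ such that, for each $x\in M$, the points $k(x)$ and $\varphi(x)$ are joined by a path in $\{g<f(x)+\varepsilon\}$. In particular $g\circ k<f+\varepsilon$.*

*Proof.* Let $\delta=\varepsilon/5$, and let $P=\{(x,\tau)\colon f(x)\le\tau\}$ be the epigraph of $f$.

*Step 1. A homeomorphism of $P$ onto $M'$.* Cover $M'$ by path-connected open sets on which $g$ oscillates by less than $\delta$. By Lemma 1(ii) there is a Z-embedding $e$, homotopic to $\varphi$, such that $e(x)$ and $\varphi(x)$ are joined by a path in $\{g<f(x)+\delta\}$. By Lemma 1(iii) there is a homeomorphism $\Psi_0\colon M\times[0,\infty[\ \to M'$ with $\Psi_0(x,0)=e(x)$. Put
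$$\omega(x,r)=f(x)+r+\max_{0\le s\le r}\big[g(\Psi_0(x,s))-g(e(x))\big].$$
This function is continuous, $\omega(x,0)=f(x)$, and $\omega(x,r')-\omega(x,r)\ge r'-r$ for $r\le r'$. Hence the formula $\Psi(x,\omega(x,r))=\Psi_0(x,r)$ defines a homeomorphism $\Psi\colon P\to M'$. It satisfies
$$\Psi(x,f(x))=e(x),\qquad g(\Psi(x,\tau))\le g(e(x))+\tau-f(x)<\tau+\delta.\tag{4}$$

*Step 2. Stretching a thin band over the epigraph.* Consider the open subsets
$$E=\{(x,\tau)\colon f(x)<\tau<f(x)+\delta\}\ \subset\ E'=\{(x,\tau)\colon f(x)<\tau\}$$
of $M\times\mathbb R$. For $i\in\mathbb Z$, let $E_i,E_i'$ be their parts with $(i-1)\delta\le\tau\le i\delta$, and let $F_i,F_i'$ be their parts with $\tau=i\delta$. All these sets are $\ell^2$-manifolds, possibly empty. Moreover $F_{i-1}\cup F_i$ is a Z-set in $E_i$, and $F'_{i-1}\cup F'_i$ is a Z-set in $E_i'$.

The inclusion $F_i\subset F_i'$ is a copy of $\{(i-1)\delta<f<i\delta\}\subset\{f<i\delta\}$, so it is a homotopy equivalence. The projections
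$$E_i\to\{(i-2)\delta<f<i\delta\},\qquad E_i'\to\{f<i\delta\}$$
have intervals as fibres. They have the continuous sections $\tau=(f(x)+i\delta)/2$ and $\tau=i\delta$, respectively, so they are homotopy equivalences. Since $f$ is ascending, $E_i\subset E_i'$ is a homotopy equivalence too.

By Lemma 1(iii), choose homeomorphisms $F_i\to F_i'$ homotopic to the inclusions. By the same statement, those on $F_{i-1}$ and $F_i$ extend to a homeomorphism $E_i\to E_i'$ homotopic to the inclusion. These maps fit together to a homeomorphism $\Lambda\colon E\to E'$. For $z\in E_i$, the points $z$ and $\Lambda(z)$ are joined by a path in $E_i'$.

*Step 3. Conclusion.* In the coordinates $(x,\tau-f(x))$, the sets $E,E',P$ are the products of $M$ with $]0,\delta[$, $]0,\infty[$ and $[0,\infty[$. Cover $M$ and $P$ by path-connected open sets on which $f$, respectively $\tau$, oscillates by less than $\delta$. Lemma 1(i) gives homeomorphisms $\theta\colon E\to M$ and $\theta'\colon E'\to P$ which are close, with respect to these covers, to the projection and to the inclusion. Set
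$$k=\Psi\circ\theta'\circ\Lambda\circ\theta^{-1}.$$

Let $x=\theta(x',\tau)$ with $(x',\tau)\in E_i$. Then $f(x')<f(x)+\delta$, so $i\delta<f(x)+3\delta$. We join in $P$, one after another, the points
$$(x,f(x)),\quad(x',f(x')),\quad(x',\tau),\quad\Lambda(x',\tau),\quad\theta'(\Lambda(x',\tau)).$$
The first path runs along the graph of $f$ over a member of the cover of $M$. The second is vertical, the third lies in $E_i'$, and the last lies in a member of the cover of $P$. All four have height less than $f(x)+4\delta$. By (4), their images under $\Psi$ join $e(x)$ to $k(x)$ in $\{g<f(x)+5\delta\}$. Step 1 supplies the path from $\varphi(x)$ to $e(x)$. □

COROLLARY 1. *Let $\Sigma$ be $\dot X$ or $\partial B$. Let $f,g\colon\Sigma\to\mathbb R$ be even and continuous, with $f$ ascending. Let $\varphi\colon\Sigma\to\Sigma$ be odd and continuous, with $g\circ\varphi\le f$. Then for every $\varepsilon>0$ there is an odd homeomorphism $k$ of $\Sigma$ such that each $k(u)$ is joined to $\varphi(u)$ or to $-\varphi(u)$ by a path in $\{g<f(u)+\varepsilon\}$.*

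*Proof.* Since $\Sigma$ is contractible, $M=\Sigma/\{\pm1\}$ is an aspherical $\ell^2$-manifold with fundamental group $\mathbb Z_2$. An odd map induces the identity on this group, and hence a homotopy equivalence of $M$. The function induced by $f$ on $M$ is ascending, because maps of discs lift to $\Sigma$.

Apply Theorem 2 on $M$, and lift the homeomorphism and the paths to the universal cover $\Sigma$. The lifted homeomorphism commutes with the only nontrivial deck transformation, so it is odd. □

We shall also need to restore the origin.

LEMMA 3. *Let $k$ be an odd homeomorphism of $\dot X$. Suppose that, for some $r>0$, one has $\|k(u)\|<1$ whenever $0<\|u\|\le r$. Then there is an odd homeomorphism $h$ of $X$ with $h=k^{-1}$ on $\{\|u\|\ge1\}$.*

*Proof.* Put
$$A=\{u\colon\|u\|\ge r,\ \|k(u)\|\le1\},\qquad A'=\{u\colon\tfrac12\le\|u\|\le1\}.$$
Both sets are locally homeomorphic to $\partial B\times[0,\infty[$. So they are $\ell^2$-manifolds, and in each of them the two boundary spheres form a Z-set. The set $A$ is a radial deformation retract of $k^{-1}(B\setminus\{0\})$. Thus $A$, like $A'$, is contractible.

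Let $\varphi\colon A\to A'$ be $k$ followed by the radial retraction onto $A'$. It is odd, so it induces a homotopy equivalence of the quotients by $\pm1$. Define $e=k$ on $k^{-1}(\partial B)$ and $e(u)=u/(2r)$ on $r\partial B$. On the first sphere $e=\varphi$. On the quotient of the second sphere, $e$ and $\varphi$ induce the same homomorphism of fundamental groups. They are therefore homotopic there, since the target is aspherical.

By Lemma 1(iii), the map induced by $e$ extends to a homeomorphism of the quotients. Let $k'\colon A\to A'$ be its lift which equals $k$ on $k^{-1}(\partial B)$. Then $k'(u)=\pm u/(2r)$ on $r\partial B$, with a fixed sign. Extend $k'$ by this linear map on $rB$, and by $k$ on $\{\|k\|\ge1\}$. The result is an odd homeomorphism of $X$, and $h$ is its inverse. □

## 3. Strong Duality for Even Functionals

We begin with two consequences of ellipticity. The first says that $f$ increases in directions that are weakly small.

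LEMMA 4. *Assume* (H) *and* (E).

(i) *Let $K\subset X$ be compact and let $\delta>0$. There is $\kappa>0$ with the following property. For each $L>\delta$ there is a convex symmetric weak neighbourhood $\mathcal V$ of $0$ such that*
$$f^0(x+y;-y)\le-\kappa,\quad\forall x\in K,\ y\in\mathcal V,\ \delta\le\|y\|\le L .$$

(ii) *Let $K,\delta$ be as in* (i). *Let $T\in\mathbb R$, and let $Y$ be a closed subspace of finite codimension. There are $L>\delta$ and a unit vector $e\in Y$ such that, for all $x\in K$, the function $s\mapsto f(x+se)$ increases on $[\delta,L]$, $f(x+Le)>T$, and $\|x+se\|\ge\|x\|-\delta$ for all $s$.*

(iii) *If $u_n\rightharpoonup z$ and $\|u_n-z\|\ge r>0$, then $\liminf f(u_n)>f(z)$.*

*Proof.* (i) Let $2\kappa$ be the constant in (E) for $\delta/2$ and a ball containing $K$. The weak topology is metrizable on bounded sets. So if the assertion fails for some $L$, there are $x_n\to x$ in $K$ and $y_n\rightharpoonup0$ with $\delta\le\|y_n\|\le L$ and $f^0(x_n+y_n;-y_n)>-\kappa$. Then $u_n=x_n+y_n\rightharpoonup x$, and eventually $\|u_n-x\|\ge\delta/2$. As $f$ is Lipschitz on bounded sets, $f^0(u_n;x-u_n)\ge-\kappa-o(1)$. This contradicts (E).

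It follows that, if $x\in K$, $\|e\|=1$, $\delta\le l\le L$ and $le\in\mathcal V$, then
$$\frac{d}{ds}f(x+se)\ge\frac\kappa s\quad\text{for a.e. }s\in[\delta,l].\tag{5}$$

(ii) Choose $L>\delta$ with $\kappa\log(L/\delta)+\inf_{N_\delta(K)}f>T$. The corresponding $\mathcal V$ contains a subspace of finite codimension. Take $e$ in this subspace, in $Y$, and in the kernels of norming functionals for the points of a finite $\delta/2$-net of $K$. The last choice gives the bound on the norm, and (5) gives the other two assertions.

(iii) Let $\kappa_0$ be the constant in (i) for $\{z\}$ and $r/2$. Fix $\delta\in\,]0,r/2[$ and put $e_n=(u_n-z)/\|u_n-z\|$. For large $n$, (5) shows that $s\mapsto f(z+se_n)$ increases on $[\delta,\|u_n-z\|]$ and gains at least $\kappa_0\log2$ on $[r/2,r]$. Hence
$$\liminf f(u_n)\ge\inf_{z+\delta B}f+\kappa_0\log2 .$$
Now let $\delta\to0$. □

The second consequence is that a ball can be pushed towards a compact set with no increase of energy. The proof uses nested convex sets, as in Darbo's fixed point theorem.

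LEMMA 5. *Assume* (H) *and* (E), *and let $R>0$. There is a compact symmetric set $C\ni0$ such that, for every open $O\supset C$, there is an odd continuous map $\beta\colon X\to X$ with $f\circ\beta\le f$ and $\beta(RB)\subset O$.*

*Proof.* Let $A\subset RB$ be nonempty, closed, convex and symmetric, and let $\delta>0$. We first construct a compact convex symmetric set $D\subset A$ and an odd continuous map of $X$ which does not increase $f$ and sends $A$ into $A\cap N_\delta(D)$.

By Lemma 4(i), each $z\in A$ has a weak neighbourhood in which $f^0(u;z-u)<0$ for all $u\in A$ with $\|u-z\|\ge\delta$. Finitely many of these neighbourhoods, belonging to $z_1,\dots,z_l$, cover the weakly compact set $A$. Put
$$D=\operatorname{conv}\{\pm z_1,\dots,\pm z_l\},\qquad A'=\{u\in A\colon d(u,D)\ge\delta\}.$$
For each $u\in A'$ there is $z\in D$ with $f^0(u;z-u)<0$, and this inequality persists near $u$ in the norm topology. A locally Lipschitz partition of unity therefore gives a locally Lipschitz map $\pi\colon U\to D$, defined on an open symmetric set $U\supset A'$, with $f^0(u;\pi(u)-u)<0$. Since $f$ is even, we may replace $\pi(u)$ by $(\pi(u)-\pi(-u))/2$ and assume that $\pi$ is odd.

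Let $\chi\colon X\to[0,1]$ be even and locally Lipschitz, equal to $1$ on $A'$, and supported in $U$. The equation $u'=\chi(u)(\pi(u)-u)$ generates an odd global semiflow along which $f$ does not increase. For $s_0\le s$, variation of constants gives
$$u(s)\in\vartheta\,u(s_0)+(1-\vartheta)D,\qquad\vartheta=\exp\Big(-\int_{s_0}^s\chi(u)\Big).$$
Thus $A$ is invariant and $d(u(s),D)$ is nonincreasing. If $u(0)\in A$ and $d(u(s),D)\ge\delta$, then $\chi(u)=1$ on $[0,s]$, so $\delta\le e^{-s}R$. Hence the time $s$ map has the required property when $s$ is large.

Start from $C_0=RB$ and apply this construction with $\delta=1/n$. We obtain closed convex symmetric sets $C_0\supset C_1\supset\cdots$, with $C_n$ within $1/n$ of a compact set. We also obtain odd continuous maps $\beta_n\colon X\to X$ with $f\circ\beta_n\le f$ and $\beta_n(C_{n-1})\subset C_n$.

The set $C=\bigcap_nC_n$ is compact. Every sequence $u_n\in C_n$ is totally bounded and has its cluster points in $C$. So each open $O\supset C$ contains some $C_n$, and we take $\beta=\beta_n\circ\dots\circ\beta_1$. □

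The next lemma is a standard deformation statement (compare [8]). Let $K_0$ denote the set of critical points at level $0$. It contains $0$, and it is compact under $(\mathrm{PS})_+$.

LEMMA 6. *Assume* (H) *and* $(\mathrm{PS})_+$.

(i) *For each $t>0$ there are $R>0$ and an odd continuous map $\eta\colon X\to X$ with $f\circ\eta\le f$ and $\eta(\{f\le t\})\subset RB\cup\{f<0\}$.*

(ii) *For each $\delta>0$ there are $\varepsilon>0$ and an odd continuous map $\eta\colon X\to X$ with $f\circ\eta\le f$ and $\|\eta(u)-u\|\le\delta$, such that $f(\eta(u))<0$ whenever $f(u)\le\varepsilon$ and $d(u,K_0)\ge2\delta$.*

*Proof.* Let $t\ge0$ and $\delta>0$, and let $K^t$ be the compact set of critical points with values in $[0,t]$. By $(\mathrm{PS})_+$ there is $\sigma>0$ such that $m_f>\sigma$ on the closed symmetric set
$$A=\{u\colon0\le f(u)\le t+\sigma,\ d(u,K^t)\ge\delta\}.$$
At each $u\in A$ there is $v\in B$ with $f^0(u;v)<-\sigma$. Patching as in Lemma 5, we get an odd locally Lipschitz field $v\colon X\to B$ with $f^0(u;v(u))\le0$ on $X$ and $f^0(u;v(u))\le-\sigma$ on $A$.

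Let $\eta$ be the time $T$ map of this field. It moves points by at most $T$ and does not increase $f$. Suppose that $f(u)\le t+\sigma$, $f(u)<\sigma T$ and $d(u,K^t)\ge\delta+T$. If $f(\eta(u))\ge0$, the whole trajectory would lie in $A$, giving $f(\eta(u))\le f(u)-\sigma T<0$. Hence $f(\eta(u))<0$.

For (i), take $T>t/\sigma$. For (ii), take $t=0$, $T=\delta$ and $\varepsilon<\sigma\min\{1,\delta\}$. □

We can now prove the main result.

THEOREM 3. *Assume that $f\colon X\to\mathbb R$ satisfies* (H), $(\mathrm{PS})_+$ *and* (E). *Then $b_m=c_m$ in $[0,+\infty]$ for every $m\ge1$.*

*Proof.* By (3), it suffices to fix $t$ with $0<t<c_m$ and prove that $b_m\ge t$. We first express the inequality $t<c_m$ by a continuous map, and then apply Corollary 1. That corollary loses an arbitrarily small amount of energy, whereas the constraint $f\ge0$ in $\Gamma^*$ must hold exactly. Steps 2 and 3 create the necessary room at level $0$.

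*Step 1. There are continuous maps $\zeta\colon X\to V$, odd, and $\rho\colon X\to\mathbb R$, even, such that*
$$(\zeta,\rho)\ne(0,0)\ \text{on }\{f\le t\},\qquad\rho(0)<0,\tag{6}$$
$$\rho>0\ \text{on the closure of }\{f<0\}.\tag{7}$$

Take $R,\eta$ from Lemma 6(i), and then $C$ from Lemma 5. The compact symmetric set $K=C\cap\{f\le t\}$ does not belong to $\Gamma_m$, since $t<c_m$. So there is $h_0\in\Gamma^*$ with $\gamma(K\cap h_0(\partial B))\le m-1$. By Tietze's theorem, there is an odd continuous map $\zeta_0\colon X\to V$ without zeros on $K\cap h_0(\partial B)$. By compactness, $\zeta_0$ has no zeros on $K\cap h_0(s\,\partial B)$ for some $s\in\,]0,1[$.

Put $\rho_0(u)=\|h_0^{-1}(u)\|-s$. Then $\rho_0(0)<0$, and $\rho_0\ge1-s$ on $\{f<0\}$. The open set
$$O=\{(\zeta_0,\rho_0)\ne(0,0)\}\cup\{f>t\}$$
contains $C$. Let $\beta$ be given by Lemma 5 for this set. The map $\beta\circ\eta$ is odd, does not increase $f$, and sends $\{f\le t\}$ into $(O\cap\{f\le t\})\cup\{f<0\}$. Hence $(\zeta,\rho)=(\zeta_0,\rho_0)\circ\beta\circ\eta$ satisfies (6). Also $\rho\ge1-s$ on $\{f<0\}$, which gives (7).

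*Step 2. Raising $f$ near certain local minima.* The set $Z=\{u\in K_0\colon\rho(u)\le0\}$ is compact and symmetric, and it contains $0$. By (7) there is $r>0$ with $f\ge0$ on $N_r(Z)$.

We claim that there are $\mu\in\,]0,t[$ and a seminorm $|u|_0=\max_{j\le l}|\langle\xi_j,u\rangle|$, with $\xi_j\in X^*$, such that
$$f(u)\ge\mu\quad\text{whenever }d(u,Z)=r\text{ and }d_0(u):=\min_{z\in Z}|u-z|_0\le2.\tag{8}$$
Suppose not. Use the seminorms $n\max_{j\le n}|\langle\xi_j,\cdot\rangle|$, where $\{\xi_j\}$ is dense in $X^*$. They yield $u_n$ and $z_n\in Z$ with $d(u_n,Z)=r$, $u_n-z_n\rightharpoonup0$ and $f(u_n)\to0$. Along a subsequence, $u_n\rightharpoonup z\in Z$. Since $f(z)=0$ and $\|u_n-z\|\ge r$, this contradicts Lemma 4(iii).

Define $w(u)=\mu\min\{1,(2-d_0(u))^+\}$ and
$$\tilde f=\max\{f,w\}\ \text{ on }N_r(Z),\qquad\tilde f=f^+\ \text{ elsewhere}.$$
By (8), $f\ge w$ where $d(\cdot,Z)=r$. Thus $\tilde f$ is continuous and even, and
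$$f^+\le\tilde f\le\max\{f,\mu\},\qquad\tilde f=0\ \text{on }\{f<0\},\qquad\tilde f=\mu\ \text{near }Z.\tag{9}$$

We also have the following property:

$(*)$ if $|e|_0=0$ and $s\mapsto f(x+se)$ is nondecreasing on an interval, then so is $s\mapsto\tilde f(x+se)$.

Indeed, $w$ has a constant value $w_0$ along the segment. On the initial subinterval where $f^+<w_0$, the segment does not meet $\{d(\cdot,Z)=r\}$. So on that subinterval either $\tilde f\equiv w_0$ or $\tilde f\equiv f^+$. On the rest of the interval $\tilde f=f^+\ge w_0$.

*Step 3. Keeping* (6), *we may assume that for some $\varepsilon\in\,]0,\mu[$,*
$$\rho>0\ \text{ on }\{\tilde f\le\varepsilon\}.\tag{10}$$

The compact set $K'=\{u\in K_0\colon\tilde f(u)\le\mu/2\}$ misses $Z$, so $\rho>0$ on it. Choose $\delta>0$ such that $\rho>0$ on $N_{3\delta}(K')$, and such that $|\tilde f(u)-\tilde f(z)|<\mu/4$ for $z\in K_0$ and $\|u-z\|\le2\delta$. Take $\varepsilon<\mu/4$ and a new map $\eta$ from Lemma 6(ii).

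Let $\tilde f(u)\le\varepsilon$. If $d(u,K_0)\ge2\delta$, then $f(\eta(u))<0$. Otherwise $u$ is within $2\delta$ of a point of $K_0$. That point lies in $K'$, so $\eta(u)\in N_{3\delta}(K')$. In both cases $\rho(\eta(u))>0$. We replace $(\zeta,\rho)$ by $(\zeta,\rho)\circ\eta$, which still satisfies (6).

*Step 4. An ascending function.* Choose $r_0>0$ such that $\tilde f=\mu$ and $\rho<0$ on $2r_0B$. Put
$$\hat f(u)=\mu\|u\|/r_0\ \text{ on }r_0B,\qquad\hat f=\tilde f\ \text{ elsewhere}.$$
This function is continuous, even and nonnegative. We check the hypothesis of Lemma 2 for $\hat f$ on $\dot X$.

Given a compact subset of $\dot X$, first move each of its points $x$ radially to the norm $\max\{\|x\|,2r_0\}$. This does not decrease $\hat f$. Apply Lemma 4(ii) to the resulting compact set, with $Y=\{|\cdot|_0=0\}$ and a small $\delta<r_0$. Continue along the segments $x+se$, $0\le s\le L$.

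These segments stay outside $r_0B$, so $\hat f=\tilde f$ on them. The oscillation of $\tilde f$ for $0\le s\le\delta$ is uniformly as small as we wish. By $(*)$, $\tilde f$ is nondecreasing for $\delta\le s\le L$. At $s=L$ it exceeds the prescribed level. Hence $\hat f$ is ascending on $\dot X$.

*Step 5. The change of variables.* Let $A_1=\{\hat f\le\varepsilon\}$ and $A_2=\{\hat f\le t\}$, regarded as closed subsets of $X$. Since $A_2\subset\{f\le t\}$, the pair $(\zeta,\rho)$ has no zero on $A_2$. The set $A_1$ is the union of the ball $B_0=(\varepsilon r_0/\mu)B$, where $\rho<0$, and the set $\{\tilde f\le\varepsilon\}$, where $\rho>0$.

Multiply $\zeta$ by $d(\cdot,A_1)$. Then divide both $\zeta$ and $\rho$ by the positive function $\|\zeta\|+|\rho|+d(\cdot,A_2)$. After this,
$$\|\zeta\|+|\rho|=1\ \text{on }A_2,\qquad\rho=-1\ \text{on }B_0,\qquad\rho=1\ \text{on }\{\tilde f\le\varepsilon\}.$$

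There is an injective bounded linear map $X\to W$. For example, take $u\mapsto\sum_n2^{-n}\langle\xi_n,u\rangle w_n$, where $\{\xi_n\}$ is a total sequence of unit functionals and $\{w_n\}$ is a normalized basic sequence in $W$. Normalizing this map, we get an odd continuous map
$$j\colon\dot X\to S_m.\tag{11}$$
Define the odd continuous map $\varphi\colon\dot X\to\dot X$ by
$$\varphi(u)=2^{\rho(u)}\,\frac{\zeta(u)+j(u)}{\|\zeta(u)+j(u)\|}.$$

On $A_1\setminus\{0\}$ its norm is $1/2$ or $2$. The set $\varphi(A_2\setminus\{0\})$ has positive distance from $S_m$. Indeed, at each point of $A_2\setminus\{0\}$ either $|\rho|\ge1/2$, or the $V$-component of $\varphi$ has norm at least $1/8$. So there are even continuous functions $\psi_1,\psi_2\colon\dot X\to[0,1]$ such that
$$\psi_i=0\ \text{on }\varphi(A_i\setminus\{0\}),\qquad\psi_1=1\ \text{on }\partial B,\qquad\psi_2=1\ \text{on }S_m.$$
Put $g=\max\{\varepsilon\psi_1,t\psi_2\}$. Then $g\circ\varphi$ vanishes on $A_1\setminus\{0\}$, is at most $\varepsilon$ on $A_2\setminus\{0\}$, and is at most $t$ everywhere. Hence $g\circ\varphi\le\hat f$.

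Let $0<\varepsilon'<\min\{\varepsilon/2,\,t-\mu\}$. Let $k$ be the odd homeomorphism of $\dot X$ given by Corollary 1 for $\hat f,g,\varphi,\varepsilon'$. If $\hat f(u)\le\varepsilon/2$, the path from $k(u)$ to $\pm\varphi(u)$ lies in $\{g<\varepsilon\}$, so it misses $\partial B$. In view of (9), this gives
$$\|k\|<1\ \text{on }\tfrac12B_0\setminus\{0\},\qquad\|k\|>1\ \text{on }\{f<0\}.$$

By the first inequality and Lemma 3, there is an odd homeomorphism $h$ of $X$ equal to $k^{-1}$ on $\{\|u\|\ge1\}$. By the second, $h(B)$ misses $\{f<0\}$. Thus $h\in\Gamma^*$.

Finally, for $u\in S_m$ we have $t=g(u)<\hat f(h(u))+\varepsilon'$. Since $\hat f\le\max\{f,\mu\}$ and $t-\varepsilon'>\mu$, it follows that $f(h(u))>t-\varepsilon'$. Therefore $b_m\ge t-\varepsilon'$, and $\varepsilon'$ can be taken arbitrarily small. □

*Remark 1.* If $0<c_m<+\infty$, the common value is critical, by the argument of [1] and [8]. Otherwise a flow as in Lemma 6 would give an odd homeomorphism $\eta$ with $f\circ\eta\le f$ and $\eta(\{f\le b_m+\varepsilon\})\subset\{f\le b_m-\varepsilon\}$. For a nearly optimal $h$ in (1), the map $\eta^{-1}\circ h\in\Gamma^*$ would then contradict the definition of $b_m$.

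Without (E), two components of a sublevel set can be linked with each other, and this can produce a duality gap.

EXAMPLE 1. Let $X=\mathbb R^2\times\ell^2$, and let $T$ be a compact injective operator on $\ell^2$ with $\|T\|\le1$. Put $v_0=(4,0)$ and $d(v)=\min\{|v-v_0|,|v+v_0|\}$. Let $\mathcal C$ be the circle $|v-v_0|=4$. It passes through $0$ and misses $\{d\le3\}$.

Choose a smooth even function $a\colon\mathbb R^2\to[-1,100]$ having $0$ as a regular value, with $a(v_0)=-1$ and $a=100$ on $\{d\ge2\}$. Choose a smooth even function $\psi\colon\mathbb R^2\to\mathbb R$ such that

- $\psi=|v|^2$ near $0$, $\psi>0$ for $0<|v|\le10$, and $\psi=-|v|^2$ for large $|v|$;
- $\psi=1+(a+1)/101$ on $\{d\le3\}$;
- $\psi\le1$ on $\mathcal C$, and $\psi=2$ for $|v|=10$.

Define
$$f(v,y)=\psi(v)+a(v)\|y\|^2-\|Ty\|^4 .$$
We claim that $f$ satisfies (H) and the assumptions of Theorem 1, and that
$$b_1\le1<2\le c_1 .$$

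The function $f$ is smooth, even and Lipschitz on bounded sets. It has a nondegenerate local minimum at $0$, and it tends to $-\infty$ at infinity on each finite dimensional subspace.

Let $(v_n,y_n)$ be a Palais–Smale sequence at any level. Since $\nabla_vf=-2v$ for large $|v|$, we may assume that $v_n\to v$. There are three cases.

- The case $a(v)=0$ is impossible, because then $\nabla_vf=(\frac1{101}+\|y_n\|^2)\nabla a(v_n)$ does not tend to $0$.
- If $a(v)<0$, then $\langle\nabla_yf,y_n\rangle\le2a(v_n)\|y_n\|^2$ gives $y_n\to0$.
- If $a(v)>0$, the identity $4f-\langle\nabla_yf,y\rangle=4\psi+2a\|y\|^2$ shows that $\{y_n\}$ is bounded. Then $a(v_n)y_n=2\|Ty_n\|^2T^*Ty_n+o(1)$ yields a convergent subsequence.

So the Palais–Smale condition holds.

Suppose that $h\in\Gamma^*$ and $f>1$ on $h(\partial B)$. We have $f\le1$ on the connected sets $\mathcal C\times\{0\}$ and $\{v_0\}\times\ell^2$, so both miss $h(\partial B)$. The first contains the origin, and hence lies in $h(B)$. The second contains points where $f<0$, and hence misses $h(B)$. Since $h(B)$ is contractible, $\mathcal C$ is contractible in $\mathbb R^2\setminus\{v_0\}$. This is absurd, so $b_1\le1$.

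Now let $K$ be compact and symmetric with $\max_Kf<2$. By compactness, there is $e\in\ell^2$ with $\|e\|=1/2$ and $\|y\pm e\|>1/4$ for all $(v,y)\in K$. Let $\chi\colon\mathbb R^2\to[-1,1]$ be odd and continuous, equal to $1$ for $|v-v_0|\le2$ and to $0$ on $\{d\ge3\}$. Consider
$$U=\{(v,y)\colon|v|\le10,\ \|y-\chi(v)e\|\le1/4\}.$$
Then $U=h(B)$ for an odd homeomorphism $h$ of $X$, namely a radial map followed by a shear.

On $U$ we have $\|y\|\le3/4$. Hence, on $U$, $f\ge\psi+99\|y\|^2\ge0$ where $d\ge2$, and $f\ge1-\frac9{16}-\frac{81}{256}>0$ where $d\le2$. So $h\in\Gamma^*$.

At a point of $\partial U$ with $d\ge2$, either $\psi=2$ or $\|y\|=1/4$, so $f\ge2$. At a point of $\partial U$ with $d\le2$, one of $\|y\pm e\|$ equals $1/4$. Thus $K\cap h(\partial B)=\emptyset$ and $K\notin\Gamma_1$. This proves $c_1\ge2$.

## 4. A Nonlinear Courant–Fischer Principle

The $m$th eigenvalue of a linear problem is a min–max over subspaces of dimension $m$. It is also a max–min over subspaces of codimension $m-1$. The genus extends the first formula to nonlinear problems, and the next theorem extends the second. No differentiability or Palais–Smale condition is needed. We assume that

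$(\mathrm r_1)$ $F\colon X\to[0,+\infty]$ is convex, lower semicontinuous, even and positively homogeneous of degree one, $F(0)=0$, and $F\ge c\|\cdot\|$ for some $c>0$;

$(\mathrm r_2)$ $G\colon X\to\mathbb R$ is sequentially weakly continuous, even, positively homogeneous of degree one, and positive on $\dot X$.

THEOREM 4. *Assume $(\mathrm r_1)$ and $(\mathrm r_2)$. Then, for every $m\ge1$,*
$$\inf_{K}\ \sup_{u\in K}\frac{F(u)}{G(u)}=\sup_{h}\ \inf_{u\in S_m}\frac{F(h(u))}{G(h(u))}.\tag{12}$$
*Here $K$ runs over the compact symmetric subsets of $\partial B$ with $\gamma(K)\ge m$, and $h$ runs over the odd homeomorphisms of $\partial B$.*

*Proof.* The inequality $\ge$ follows as in (3). For the converse we may suppose that $c=1$. Let $0<t<t'$, with $t'$ smaller than the left-hand side of (12). We show that the right-hand side is at least $t$.

*Step 1. The genus of a whole sublevel set.* This step is in the spirit of Degiovanni and Marzocchi [11]. Closed balls of $X$ are weakly compact and weakly metrizable, so $G$ is uniformly continuous on them for the weak topology. The set $C=\{F\le t,\ G=1\}\subset tB$ is weakly compact and symmetric. Choose a convex symmetric weakly open neighbourhood $\mathcal V$ of $0$ such that $G>t/t'$ on $(C+\mathcal V)\cap tB$.

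Cover $C$ by finitely many sets $z_i+\mathcal V$ with $z_i\in C$. Let $\{\psi_i\}$ be a subordinate weakly continuous partition of unity on $C$, and let $\pi$ be the odd part of $\sum_i\psi_iz_i$. Then $F(\pi(u))\le t$ and $\pi(u)-u\in\mathcal V$. So $\pi(C)$ is a norm-compact symmetric subset of $\dot X$ on which $F/G<t'$. Its radial projection to $\partial B$ has genus at most $m-1$. Composing with $\pi$, we get a weakly continuous odd map $C\to V\setminus\{0\}$. Extend it to a weakly continuous odd map $\zeta_0\colon tB\to V$.

The functions
$$F_n(u)=\inf_{v\in X}\{F(v)+n\|u-v\|\},\quad n\ge1,$$
are norms with $\|\cdot\|\le F_n\le n\|\cdot\|$, and they increase to $F$. The weakly compact sets $C_n=\{F_n\le t,\ G=1\}\subset tB$ decrease to $C$. We can therefore fix $n$ such that $\zeta_0$ has no zero on $C_n$.

Put $q=F_n/G$ on $\partial B$, and $A=\{q\le t\}$. If $A$ is empty, then $F/G>t$ everywhere and we are done. Otherwise extend $u\mapsto\zeta_0(u/G(u))$ from $A$ to an odd continuous map $\zeta\colon\partial B\to V$. It has no zero on $A$.

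*Step 2. The function $q$ is ascending.* Let $K\subset\partial B$ be compact and let $T>0$. Fix $L$ with $L-1>T(1+\max_KG)$, and let $\delta>0$ be small. In a suitable subspace of finite codimension we find a unit vector $e$ such that
$$|G(x+se)-G(x)|\le\delta,\qquad F_n(x+se)\ge F_n(x)-\delta,\qquad\forall x\in K,\ s\in[0,L].$$
The first inequality comes from weak uniform continuity. The second comes from norming functionals for $F_n$, as in Lemma 4(ii). In particular $x+se\ne0$. By convexity, for $0\le s\le s'\le L$,
$$F_n(x+se)\le\max\{F_n(x),F_n(x+s'e)\}\le F_n(x+s'e)+\delta .$$
Also $F_n(x+Le)\ge L-1$, $F_n(x+se)\le n(L+1)$ and $\min_KG>0$. So for small $\delta$ the homotopy
$$\sigma(x,\tau)=\frac{x+\tau Le}{\|x+\tau Le\|}$$
satisfies the hypothesis of Lemma 2 for $q$, with any prescribed $\varepsilon$.

*Step 3. Conclusion.* With $j$ as in (11), let $\varphi(u)$ be the normalization of the nonzero vector $\zeta(u)+d(u,A)j(u)$. Then $\varphi\colon\partial B\to\partial B$ is odd and continuous, and $\varphi(A)\subset V$. Let $g\colon\partial B\to[0,t]$ be even and continuous, equal to $0$ on $V\cap\partial B$ and to $t$ on $S_m$. Then $g\circ\varphi\le q$.

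For each $\varepsilon>0$, Corollary 1 gives an odd homeomorphism $k$ of $\partial B$ with $g\circ k<q+\varepsilon$. For $h=k^{-1}$ and $u\in S_m$ we obtain
$$F(h(u))/G(h(u))\ge q(h(u))>t-\varepsilon .\qquad\square$$

## 5. Applications to Boundary Value Problems

Let $\Omega\subset\mathbb R^N$ be a bounded domain and let $1<p<\infty$. We take $X=W_0^{1,p}(\Omega)$ with the norm $\|u\|=\|\nabla u\|_{L^p}$. Let $p^*$ be the Sobolev exponent, equal to $+\infty$ if $p\ge N$. The Lusternik–Schnirelmann eigenvalues of the problem

$(\mathrm P_1)$ $\quad-\Delta_pu=\lambda|u|^{p-2}u$ in $\Omega$, $\quad u=0$ on $\partial\Omega$,

are given by
$$\lambda_m=\inf_K\ \max_{u\in K}\frac{\int_\Omega|\nabla u|^p\,dx}{\int_\Omega|u|^p\,dx},$$
with $K$ as in Theorem 4 (see García Azorero and Peral Alonso [13]).

THEOREM 5. *For every $m\ge1$ and every closed subspace $W\subset W_0^{1,p}(\Omega)$ of codimension $m-1$, one has*
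$$\lambda_m=\sup_h\ \inf_{u\in h(W)\setminus\{0\}}\frac{\int_\Omega|\nabla u|^p\,dx}{\int_\Omega|u|^p\,dx}.$$
*Here $h$ runs over the norm-preserving homeomorphisms of $W_0^{1,p}(\Omega)$ such that $h(su)=sh(u)$ for all $s\in\mathbb R$.*

*Proof.* Take $F=\|\cdot\|$ and $G=\|\cdot\|_{L^p}$. Condition $(\mathrm r_1)$ is clear, and $(\mathrm r_2)$ follows from Rellich's theorem. The maps $h$ in the statement are exactly the homogeneous extensions of the odd homeomorphisms of $\partial B$. Raise (12) to the power $p$. □

We pass to a superlinear hemivariational inequality. Let $J\colon\Omega\times\mathbb R\to\mathbb R$ be measurable in the first variable, and even and locally Lipschitz in the second, with $J(\cdot,0)=0$. Consider the problem

$(\mathrm P_2)$ Find $u\in W_0^{1,p}(\Omega)$ such that
$$\int_\Omega|\nabla u|^{p-2}\nabla u\cdot\nabla v\,dx\le\int_\Omega J^0(x,u;v)\,dx,\quad\forall v\in W_0^{1,p}(\Omega).$$

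Its energy is
$$f(u)=\frac1p\|u\|^p-\int_\Omega J(x,u)\,dx.\tag{13}$$
We assume that

$(\mathrm j_1)$ there are $C>0$ and $q\in\,]p,p^*[$ such that $|z|\le C(1+|t|^{q-1})$ for a.e. $x$, all $t$ and all $z\in\partial J(x,t)$;

$(\mathrm j_2)$ there are $\lambda<\lambda_1$ and $\delta_0>0$ such that $pJ(x,t)\le\lambda|t|^p$ for a.e. $x$ and $|t|\le\delta_0$;

$(\mathrm j_3)$ there are $\theta>p$ and $t_0>0$ such that $\operatorname{ess\,inf}_xJ(x,t_0)>0$, and $\theta J(x,t)\le zt$ for a.e. $x$, all $|t|\ge t_0$ and all $z\in\partial J(x,t)$.

THEOREM 6. *Assume $(\mathrm j_1)$–$(\mathrm j_3)$. Then, for every $m\ge1$, the functional* (13) *satisfies*
$$0<b_m=c_m<+\infty,$$
*and this number is the energy of a solution of $(\mathrm P_2)$.*

*Proof.* By $(\mathrm j_1)$, the integral term in (13) is Lipschitz on bounded subsets of $L^q(\Omega)$. By $(\mathrm j_1)$ and $(\mathrm j_2)$, there is $c>0$ with $f(u)\ge c\|u\|^p$ for small $\|u\|$. Thus (H) holds and $b_m>0$.

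To check (E), let $u_n\rightharpoonup u$ with $\|u\|\le r$ and $s_n:=\|u_n-u\|\ge\delta$. Write $A=-\Delta_p$. Since $u_n\to u$ in $L^q(\Omega)$,
$$f^0(u_n;u-u_n)\le-\langle Au_n-Au,u_n-u\rangle+o(1).$$
By the standard monotonicity inequalities, the pairing is at least $c_ps_n^p$ if $p\ge2$, and at least $c_ps_n^2(s_n+2r)^{p-2}$ if $p<2$, with a constant $c_p>0$. Both expressions increase with $s_n$, so (E) holds.

Suppose that $f(u_n)$ is bounded and that $\xi_n\in\partial f(u_n)$ tends to $0$. By the Aubin–Clarke theorem [9], $\xi_n=Au_n-z_n$ with $z_n(x)\in\partial J(x,u_n(x))$ a.e. From $(\mathrm j_1)$ and $(\mathrm j_3)$ we get
$$\theta f(u_n)-\langle\xi_n,u_n\rangle\ge\Big(\frac\theta p-1\Big)\|u_n\|^p-\text{const}.$$
So $\{u_n\}$ is bounded, and we may assume that $u_n\rightharpoonup u$. Since $f^0(u_n;u-u_n)\ge\langle\xi_n,u-u_n\rangle\to0$, condition (E) forces $u_n\to u$. This proves $(\mathrm{PS})_+$, and Theorem 3 gives $b_m=c_m$.

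By $(\mathrm j_1)$ and $(\mathrm j_3)$, $J(x,t)\ge c'|t|^\theta-\text{const}$ for some $c'>0$. Hence, on a subspace $X_m$ of dimension $m$, we have $f<0$ outside some closed ball $K\subset X_m$ centred at $0$. For $h\in\Gamma^*$, the set $h(\operatorname{int}B)\cap X_m$ is then a bounded open symmetric neighbourhood of $0$ in $X_m$. Its boundary lies in $K\cap h(\partial B)$, and it has genus $m$ by Borsuk's theorem. So $K\in\Gamma_m$ and $c_m<+\infty$.

By Remark 1, $c_m$ is a critical value of $f$. By the Aubin–Clarke theorem, every critical point of $f$ solves $(\mathrm P_2)$. □

EXAMPLE 2. Let $p<q<p^*$ and $\nu\ge0$. The potential
$$J(t)=\frac1q|t|^q+\nu(|t|-1)^+$$
satisfies $(\mathrm j_1)$–$(\mathrm j_3)$, with any $\theta\in\,]p,q[$. For $\nu>0$ the nonlinearity jumps at $t=\pm1$. For $\nu=0$ and $p=2$, problem $(\mathrm P_2)$ is the Dirichlet problem for $-\Delta u=|u|^{q-2}u$. In particular, for this model equation the two sequences of critical values constructed in [1] are the same sequence, on every bounded domain.
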